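# A Square-Root Sample Threshold for the Sparsity-Constrained Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many samples the sparsity-constrained Gaussian likelihood needs when sparsity is the only assumption on the covariance. Consider $n$ independent samples from a centered $p$-dimensional Gaussian whose concentration matrix has at most $k$ edges. We show that once $n\ge C\sqrt k$, the exact $\ell_0$-constrained maximum likelihood estimator is, with high probability, within Bhattacharyya distance $O((p+k\log(ep^2/k))/n)$ of the truth. If the graph is known, the Kullback–Leibler error is $O((p+k)/n)$ with probability at least $9/10$, and the likelihood ratio statistic has an exponential moment of chi-square type. The constants do not depend on the condition number, the degrees or the edge strengths. The order $\sqrt k$ is necessary for every estimator, even on a known square grid, where the maximum likelihood estimator exists from three samples. We also bound the error of each iterate of a positive definite variant of gradient matching pursuit in terms of its loss. We do not prove that this algorithm reaches the global minimum.

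## 1 Introduction

Sparsity makes it possible to fit models that have far more parameters than observations. The supporting theory usually assumes that the loss has controlled curvature along sparse directions. Nguyen, Chin and Tran [1] analyze gradient matching pursuit (GradMP) under two such conditions, D-RSC and D-RSS. They then apply it experimentally to

$$\min_{\Theta\succ0}\ L(\Theta):=\operatorname{tr}(S\Theta)-\log\det\Theta\quad\text{subject to}\quad \Theta\text{ has at most }k\text{ edges}.\tag{1}$$

Here $S=\frac1n\sum_i x_ix_i^T$, the samples $x_i$ are independent $N(0,\Sigma^\star)$ vectors, and an edge is a pair $i<j$ with $\Theta_{ij}\ne0$. The target is $\Theta^\star=(\Sigma^\star)^{-1}$.

For a graph $G$, let $V_G$ be the space of symmetric matrices supported on its edges and the diagonal. The estimation step of GradMP computes

$$\hat\Theta_G=\operatorname{argmin}\{L(\Theta):\Theta\in V_G,\ \Theta\succ0\}.\tag{2}$$

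This loss satisfies neither curvature condition, even on diagonal matrices. It can also be unbounded below. If $p>n$, some vector $a\neq0$ with at most $n+1$ nonzero entries obeys $Sa=0$, and then $L(I+\lambda aa^T)\to-\infty$ as $\lambda\to\infty$. Thus (1) has no solution when $p>n$ and $k\ge n(n+1)/2$.

Existence therefore requires about $\sqrt{2k}$ samples. General likelihood theory requires at least as many samples as there are parameters. Where in this range do (1) and (2) begin to have their usual error rates, uniformly over all sparse $\Theta^\star$? We prove that this happens within a constant factor of the lower end.

We identify a concentration matrix with its centered Gaussian law. Errors are measured by

$$\mathrm{KL}(\Theta\|\Theta')=\tfrac12\left[\operatorname{tr}(\Theta^{-1}\Theta')-\log\det(\Theta^{-1}\Theta')-p\right]$$

and by the Bhattacharyya distance $d_B(P,Q)=-\log\int\sqrt{dP\,dQ}$. If $\lambda_i$ are the eigenvalues of $\Sigma^\star\Theta$, then

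$$d_B(\Theta,\Theta^\star)=\tfrac12\sum_i\log\cosh\left(\tfrac12\log\lambda_i\right).$$

Jensen's inequality gives, for any three distributions,

$$2d_B(P,Q)\le \mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q).\tag{3}$$

**Some examples.**

1) *Cliques.* A clique with $k$ edges is an unrestricted Gaussian in about $\sqrt{2k}$ dimensions. We show that no graph with $k$ edges has a larger threshold, up to a constant factor.

2) *Chains and stars.* On a known tree, (2) has a closed form and needs far fewer samples than our bound. Our result for (1) also covers an unknown tree, which must compete with every graph having as many edges.

3) *Grids.* On the square grid with $p$ vertices, (2) has a solution for $n\ge3$. Nevertheless, a uniform error bound requires $n$ of order $\sqrt p$, and this order suffices.

4) *Expanders.* Every chordal supergraph of a bounded-degree expander contains a clique of order $p$. Reduction to the chordal case would need order $p$ samples, whereas we need order $\sqrt p$.

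**Connections to previous work.** Rothman et al. [2] obtain squared Frobenius error $O((p+k)\log p/n)$ for the $\ell_1$-penalized likelihood. They assume bounded eigenvalues and work in the regime where this error tends to zero. Ravikumar et al. [3] and Johnson et al. [4] allow much smaller samples on graphs of low degree, under incoherence or restricted eigenvalue conditions. Van de Geer and Bühlmann [5] treat the $\ell_0$-penalized likelihood for directed models, also under eigenvalue conditions. Bond et al. [6] study sequential growth of a graph using the loss in (2).

Several results avoid the condition number. The finite-sample theories of Spokoiny [7] and of Ostrovskii and Bach [8] require a sample size at least proportional to the number of parameters. The closest result to ours is that of Devroye, Mehrabian and Reddad [9]. They learn any Gaussian model on a known graph to total variation error $O(\sqrt{(p+k)/n})$, which is informative only when $n$ exceeds $p+k$. Misra et al. [10] and Kelner et al. [11] recover the graph without a bound on the condition number. They assume bounds on the degree and on the weakest partial correlation, and [11] also restricts the class of models.

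The existence of (2) is the subject of the theory of maximum likelihood thresholds [12, 13, 14]. That theory does not bound the error. We know of no earlier error bound for (1), or for (2) on general graphs, that is uniform in $\Theta^\star$ in the range $\sqrt k\ll n\ll k$.

Our proofs use several existing ideas. Lemma 2 is a matrix analogue of the leverage score reweighting of Cohen et al. [15]. Lemma 3 applies an inequality of Bandeira, Boedihardjo and van Handel [16] iteratively, as in [17]. Mixtures of likelihood ratios and Rényi-type losses are standard in density estimation [18, 19]. The lower bound uses a graph invariant and an example due to Colin de Verdière [20]. Kelner et al. [21] earlier used ill-conditioned models on grids to obtain lower bounds for the preconditioned Lasso.

**Roadmap.** Section 2 treats a fixed graph. Section 3 treats (1) and GradMP. Section 4 gives lower bounds, and Section 5 concludes. A random matrix estimate is proved in the Appendix.

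**Notation.** The space of symmetric $p\times p$ matrices is $\mathbb S^p$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Orthogonal projection onto a subspace $U$ is $P_U$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Maximum likelihood on a fixed graph

### 2.1 Properties of the loss function

The following facts are known; see [13, 14] for the existence statement. We include the short proof.

**Lemma 1.** *Suppose every nonempty subgraph of $G$ has a vertex of degree at most $n-1$. This holds if $G$ has fewer than $n(n+1)/2$ edges. Then, almost surely, $\hat\Theta_G$ exists, is unique, and satisfies*

$$L(\Theta)-L(\hat\Theta_G)=2\,\mathrm{KL}(\hat\Theta_G\|\Theta)\qquad\text{for all }0\prec\Theta\in V_G.\tag{4}$$

*Proof.* Almost surely, every set of at most $n$ rows of the $p\times n$ data matrix is linearly independent. Suppose that a nonzero $\Theta\succeq0$ in $V_G$ has $\operatorname{tr}(S\Theta)=0$. Then $\Theta$ annihilates the data. Its nonzero entries lie among the vertices with $\Theta_{ii}>0$, and one such vertex has at most $n-1$ neighbors among them. The corresponding row of $\Theta$ is a nontrivial relation among at most $n$ data rows, a contradiction.

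By compactness, $\operatorname{tr}(S\Theta)\ge c\operatorname{tr}\Theta$ for all $0\preceq\Theta\in V_G$, with some $c>0$. Hence the strictly convex function $L$ has a unique minimizer. Stationarity says that $S-\hat\Theta_G^{-1}$ is orthogonal to $V_G$, which gives (4). ∎

### 2.2 Performance guarantee

**Theorem 1.** *Let $G$ have at most $k$ edges, where $k\geq1$, and let $\Theta^\star\in V_G$ be any positive definite matrix. If $n\ge C\sqrt k$, then with probability at least $9/10$,*

$$\mathrm{KL}(\Theta^\star\|\hat\Theta_G)\le C\,\frac{p+k}{n}.\tag{5}$$

*Under the same assumptions,*

$$\mathbb E\exp\left(\frac n2\,\mathrm{KL}(\hat\Theta_G\|\Theta^\star)\right)\le e^{C(p+k)}.\tag{6}$$

Two remarks help to interpret the theorem.

1) By (4), $2n\,\mathrm{KL}(\hat\Theta_G\|\Theta^\star)$ is the likelihood ratio statistic. If $G$ has exactly $k$ edges, Wilks' theorem gives it a $\chi^2_{p+k}$ limit as $n\to\infty$. Thus (6) has the right order, and it holds long before $n$ reaches the number of parameters.

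2) Inequality (6) controls deviations of every size. This will permit a union bound over all sparse graphs, although the logarithm of their number can be much larger than $n$.

The rest of this section proves Theorem 1. Whitening the data replaces $V_G$ by a subspace that need not have any sparsity pattern. We therefore work with arbitrary subspaces. For $X\succ0$, put $\phi(X)=\operatorname{tr}X-\log\det X-p$.

**Proposition 1.** *Let $V\subseteq\mathbb S^p$ contain $I$ and have dimension $K\ge p$. Suppose $\Sigma^\star=I$ and $n\ge C\sqrt K$. With probability at least $0.96$, every positive definite $X\in V$ satisfies*

$$L(X)-L(I)\ge\tfrac12\phi(X)-CK/n.$$

For a subspace $U\subseteq\mathbb S^p$ with orthonormal basis $(B_a)$, define

$$M(U)=\sum_aB_a^2.$$

This matrix does not depend on the basis. For $U=V_G$, it is diagonal with entries $1+\deg(i)/2$. A graph with $k$ edges has at most $2k/\tau$ vertices of degree above $\tau$. The first of our two lemmas extends this fact to subspaces.

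**Lemma 2.** *Let $V\subseteq\mathbb S^p$ have dimension $K$, and let $\tau>0$. There is a matrix $0\preceq W\preceq I$ such that*

$$\operatorname{rank}(I-W)\le K/\tau,\qquad M(WVW)\preceq\tau I.$$

**Lemma 3.** *Let $n\ge2$, $p\le n^2$ and $0<\tau\le n$. Let $U\subseteq\mathbb S^p$ satisfy $\dim U\le K$ and $M(U)\preceq\tau I$. Let $Z$ be a centered Gaussian matrix with $p$ rows and at most $n$ columns, whose entries have joint covariance at most $\sigma^2\mathrm{Id}$. Then $R=P_U(ZZ^T-\mathbb EZZ^T)$ satisfies*

$$\mathbb E\|R\|_F^2\le2Kn\sigma^4,\qquad \mathbb E\|R\|\le C\sigma^2\left(\sqrt{n\tau}+\sqrt n\log^3n\right).$$

We first deduce the theorem from the proposition.

*Proof of Theorem 1.* Group the nonisolated vertices into one block, and make each isolated vertex a separate block. The data are independent across blocks. The optimization (2) and both divergences split accordingly. The parameter dimension $K$ of each block is at least its number of vertices and at most $3k$. These dimensions sum to at most $p+k$.

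On one block, substitute $X=(\Sigma^\star)^{1/2}\Theta(\Sigma^\star)^{1/2}$ and whiten the data. This changes $L$ by a constant, and $\phi(X)=2\mathrm{KL}(\Theta^\star\|\Theta)$. The maximum likelihood estimate $\hat\Theta$ has loss at most $L(\Theta^\star)$. Proposition 1 therefore gives

$$\mathbb P\{\mathrm{KL}(\Theta^\star\|\hat\Theta)\le CK/n\}\ge0.96.\tag{7}$$

An isolated vertex contributes $\frac12(s^{-1}-1+\log s)$ to (5), where $s\sim\chi_n^2/n$. This has mean at most $1/(n-2)$. Applying Markov's inequality to the sum of these contributions, and (7) to the remaining block, proves (5).

To prove (6), we again work on one block. We use the fact that (7) holds for every true parameter. Put $n_0=\lfloor n/4\rfloor$ and $r=CK/n_0$. For each parameter $\Theta$, let

$$A_\Theta=\{\Theta':\mathrm{KL}(\Theta\|\Theta')\le r\}.$$

The estimate computed from $n_0$ samples of $\Theta$ lies in $A_\Theta$ with probability at least $1/2$.

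Let $\pi$ be the law of the estimate computed from $n_0$ samples of $\Theta^\star$. Data processing, applied to the indicator of $A_\Theta$, yields

$$n_0\mathrm{KL}(\Theta\|\Theta^\star)\ge\tfrac12\log\frac1{\pi(A_\Theta)}-\log2.$$

Consequently, for every $\Theta$,

$$\pi(A_\Theta)\ge\tfrac14\exp\left(-\tfrac n2\mathrm{KL}(\Theta\|\Theta^\star)\right).\tag{8}$$

Now consider the actual $n$ samples. By (4), their likelihood ratio between $\Theta'$ and $\Theta^\star$ is

$$\exp\left(n\,\mathrm{KL}(\hat\Theta\|\Theta^\star)-n\,\mathrm{KL}(\hat\Theta\|\Theta')\right).$$

Its integral against the deterministic measure $\pi(d\Theta')$ has expectation one. Restricting the integral to $A_{\hat\Theta}$ and using (8), we obtain

$$\mathbb E\exp\left(\tfrac n2\mathrm{KL}(\hat\Theta\|\Theta^\star)\right)\le4e^{nr}\le e^{CK}.$$

Multiplying over the independent blocks proves (6). ∎

*Proof of Proposition 1.* We will choose a small absolute constant $\varepsilon$, and then a large absolute constant $C_0$. Assume $n\ge C_0\sqrt K$ and apply Lemma 2 with $\tau=\varepsilon n$. Put

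$$U=WVW,\qquad H=\operatorname{range}(I-W),\qquad h=\dim H.$$

Then $h\le K/(\varepsilon n)$ and $h/n\le1/(\varepsilon C_0^2)$.

Use block indices $1,2$ for $H,H^\perp$, and extend blocks by zero when needed. Define $\mathcal T(A)=W\,P_U(A)\,W$. If $A$ is supported on block $22$, then $WAW=A$. For such $A$,

$$\langle\mathcal T(A),\Delta\rangle=\langle A,W\Delta W\rangle=\langle A,\Delta\rangle\qquad(\Delta\in V).\tag{9}$$

Both norms of $\mathcal T(A)$ are at most those of $P_U(A)$.

Fix $0\prec X\in V$ and let $\Delta=X-I$. We have

$$L(X)-L(I)=\phi(X)-\langle I-S,\Delta\rangle.\tag{10}$$

Let $Z$ be the orthogonal projection of $S_{21}$ onto $\{A_{21}:A\in V\}$. Then $\langle S_{21},X_{21}\rangle=\langle Z,X_{21}\rangle$. For $J=\begin{pmatrix}I_h/4\\4Z\end{pmatrix}$, positivity of $X$ gives $\operatorname{tr}(J^TXJ)\ge0$, that is,

$$-2\langle Z,X_{21}\rangle\le\tfrac1{16}\operatorname{tr}X_{11}+16\langle ZZ^T,X_{22}\rangle.$$

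Let $\Xi_1,\Xi_2$ be the two blocks of the data matrix. They are independent standard Gaussian matrices, because $H$ is deterministic. Put $N=\mathbb E[ZZ^T\mid\Xi_1]$. The last inequality and (9) imply

$$\langle I-S,\Delta\rangle\le\langle E,\Delta\rangle+h/16+16\|Z\|_F^2,\tag{11}$$

where $E=E_1+E_2+E_3+E_4$ and

$$E_1=\tfrac{17}{16}I_h-S_{11},\quad E_2=\mathcal T(I_{p-h}-S_{22}),\quad E_3=16N,\quad E_4=16\mathcal T(ZZ^T-N).$$

None of these matrices depends on $X$.

The standard Wishart bound gives $\mathbb E\|S_{11}-I_h\|\le C(\sqrt{h/n}+h/n)$. For large $C_0$, we therefore have $\|S_{11}-I_h\|\le1/16$ with probability at least $0.99$. Condition on such a $\Xi_1$. Then $\|E_1\|\le1/8$ and $\|E_1\|_F^2\le h/64$.

The rows of $S_{21}$ are now independent Gaussians with covariance $S_{11}/n$. Thus the covariance operator of $Z$ is at most $(2/n)\mathrm{Id}$ and has rank at most $K$. In particular,

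$$\|N\|\le2h/n,\qquad \operatorname{tr}N=\mathbb E\|Z\|_F^2\le2K/n.$$

Apply Lemma 3 to $\Xi_2/\sqrt n$ and to $Z$. Together with $\|N\|_F^2\le\|N\|\operatorname{tr}N$, it gives

$$\mathbb E(\|E_2\|+\|E_4\|)\le C\left(\sqrt\varepsilon+\frac{\log^3n}{\sqrt n}\right),\qquad \mathbb E\Big(\|Z\|_F^2+\sum_{j=2}^4\|E_j\|_F^2\Big)\le\frac{CK}n.$$

Choose $\varepsilon$ small and then $C_0$ large. Then $\|E_3\|\le1/16$, and Markov's inequality gives $\|E_2\|+\|E_4\|\le1/16$ with conditional probability at least $0.99$. One more use of Markov's inequality shows that, with total probability at least $0.96$,

$$\|E\|\le\tfrac14,\qquad \|E\|_F^2+h+\|Z\|_F^2\le CK/n.\tag{12}$$

Finally, the eigenvalues of $(I-2E)X$ are positive, so

$$\operatorname{tr}((I-2E)X)-\log\det((I-2E)X)-p\ge0.$$

Since $-\log(1-z)-z\le z^2$ for $|z|\le1/2$, this implies

$$2\langle E,\Delta\rangle\le\phi(X)-\log\det(I-2E)-2\operatorname{tr}E\le\phi(X)+4\|E\|_F^2.$$

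Combining this with (10)–(12) finishes the proof. ∎

*Proof of Lemma 2.* Fix a basis $F_1,\dots,F_K$ of $V$, and define $Q(Y)_{ab}=\operatorname{tr}(YF_aYF_b)$. For $\eta>0$, minimize

$$f(Y)=\log\det(Q(Y)+\eta I)-2\tau\log\det Y\qquad\text{over }0\prec Y\preceq I.$$

The first term is at least $K\log\eta$, so a minimizer exists. Write it as $W_\eta^2$ with $W_\eta\succ0$. Put $A_a=W_\eta F_aW_\eta$, so that $Q=Q(W_\eta^2)$ is the Gram matrix of the $A_a$. Define

$$M_\eta=\sum_{a,b}\left[(Q+\eta I)^{-1}\right]_{ab}A_aA_b.$$

This matrix is positive semidefinite, and $\operatorname{tr}M_\eta=\operatorname{tr}(Q(Q+\eta I)^{-1})\le K$.

Along $Y_s=W_\eta(I+sT)W_\eta$, the derivative of $f$ at zero is $2\langle T,M_\eta-\tau I\rangle$. Every $T\preceq0$ is feasible for small $s>0$, so $M_\eta\preceq\tau I$. The projection $T$ onto $\operatorname{range}(I-W_\eta)$ is also feasible. It follows that

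$$\tau\operatorname{rank}(I-W_\eta)\le\langle T,M_\eta\rangle\le K.$$

It remains to let $\eta\to0$. Define

$$\mathcal A_\eta c=\sum_ac_aA_a,\qquad \mathcal P_\eta=\mathcal A_\eta(\mathcal A_\eta^*\mathcal A_\eta+\eta I)^{-1}\mathcal A_\eta^*.$$

We have $0\preceq\mathcal P_\eta\preceq\mathrm{Id}$ and $\|(\mathrm{Id}-\mathcal P_\eta)\mathcal A_\eta\|\le\sqrt\eta/2$. Pass to a subsequence on which $W_\eta\to W$ and $\mathcal P_\eta\to\mathcal P$. The rank bound passes to the limit. Moreover, $\mathcal P$ is positive semidefinite and is the identity on $WVW$, so $\mathcal P\succeq P_{WVW}$.

Consider the linear map that sends a self-adjoint operator $\sum_a\lambda_aB_a\langle B_a,\cdot\rangle$ on $\mathbb S^p$ to the matrix $\sum_a\lambda_aB_a^2$. It preserves order, and it sends $\mathcal P_\eta$ to $M_\eta$. Hence $M(WVW)\preceq\lim M_\eta\preceq\tau I$. ∎

## 3 The problem with an unknown graph

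### 3.1 Performance guarantee

The next inequality plays the role of restricted strong convexity. It bounds the error by the excess loss, for all sparse positive definite matrices at once.

**Theorem 2.** *Let $1\le k\le p(p-1)/2$, and let $\Theta^\star\succ0$ have at most $k$ edges. Suppose $n\ge C\sqrt k$. For $u>0$, put*

$$r_u=C\,\frac{p+k\log(ep^2/k)+u}{n}.$$

*With probability at least $1-e^{-u}$, every $\Theta\succ0$ with at most $3k$ edges satisfies*

$$d_B(\Theta,\Theta^\star)\le\tfrac14\left(L(\Theta)-L(\Theta^\star)\right)+r_u.\tag{13}$$

**Corollary 1.** *Under the assumptions of Theorem 2, problem (1) almost surely has a solution. With probability at least $1-e^{-u}$, every solution $\hat\Theta$ satisfies $d_B(\hat\Theta,\Theta^\star)\le r_u$.*

The bound remains informative when $r_u>1$. For $0<\gamma\le1$, at most $Cr_u/\gamma^2$ eigenvalues of $\Sigma^\star\hat\Theta$ lie outside $[e^{-\gamma},e^\gamma]$. For instance, take $k=u=p$ and $n$ a large multiple of $\sqrt p$. Then only $O(\gamma^{-2}\sqrt p\log p)$ of the $p$ eigenvalues lie outside this interval.

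*Proof of Theorem 2 and Corollary 1.* Let $G^\star$ be the graph of $\Theta^\star$. There are at most $(ep^2/k)^{3k}$ graphs $G$ with at most $3k$ edges. Each union $G\cup G^\star$ has at most $4k$ edges, and its model contains $\Theta^\star$. By (6), Markov's inequality and a union bound, with probability at least $1-e^{-u}$,

$$\mathrm{KL}(\hat\Theta_{G\cup G^\star}\|\Theta^\star)\le r_u\qquad\text{for all such }G.$$

Given $\Theta$ with graph $G$, put $\Theta^\circ=\hat\Theta_{G\cup G^\star}$. By (3) and (4),

$$\begin{aligned}d_B(\Theta,\Theta^\star)&\le\tfrac12\mathrm{KL}(\Theta^\circ\|\Theta)+\tfrac12\mathrm{KL}(\Theta^\circ\|\Theta^\star)\\&=\tfrac14(L(\Theta)-L(\Theta^\star))+\mathrm{KL}(\Theta^\circ\|\Theta^\star).\end{aligned}$$

This proves (13). Existence in (1) follows by applying Lemma 1 to finitely many graphs. Every solution has loss at most $L(\Theta^\star)$, which proves the corollary. ∎

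### 3.2 An alternative pruning step for GradMP

The covariance algorithm in [1] prunes by setting small entries to zero. This can destroy positive definiteness [22]. For example, the $3\times3$ matrix with unit diagonal and off-diagonal entries $0.8,0.8,0.7$ is positive definite. Deleting the smallest edge makes its determinant $-0.28$. Refitting after deletion, as in forward-backward methods [4], avoids the difficulty.

**Algorithm 1: GradMP with refitted pruning**

Start with $\Lambda=\emptyset$ and $\Theta^0=\hat\Theta_\emptyset$. For $t=0,1,\dots$, repeat the following steps.

1. **Proxy:** compute $S-(\Theta^t)^{-1}$.
2. **Identify:** use the proxy to choose a set $\Gamma$ of at most $2k$ edges.
3. **Merge:** set $\hat\Gamma=\Gamma\cup\Lambda$.
4. **Estimate:** compute $\hat\Theta_{\hat\Gamma}$.
5. **Prune:** choose $\Lambda\subseteq\hat\Gamma$ with at most $k$ edges.
6. **Update:** set $\Theta^{t+1}=\hat\Theta_\Lambda$.

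By (4), the update minimizes $\mathrm{KL}(\hat\Theta_{\hat\Gamma}\|\cdot)$ over the positive definite matrices in $V_\Lambda$. Lemma 1 and Theorem 2 give the following statement.

**Corollary 2.** *Under the assumptions of Theorem 2, and for any selection rules, every step of Algorithm 1 is almost surely well defined. With probability at least $1-e^{-u}$, all iterates and intermediate estimates satisfy (13).*

Thus any iterate with loss at most $L(\Theta^\star)+r_u$ has error at most $5r_u/4$. The corollary does not assert that such an iterate is reached.

## 4 Some lower bounds

In this section, an estimator may know the graph and may return any probability distribution on $\mathbb R^p$.

**Theorem 3.** *Suppose $V_G$ contains a matrix $\Theta_0\succeq0$ whose kernel $F$ has dimension $m$. Suppose also that every quadratic form on $F$ is the restriction of a member of $V_G$. If $n\le m-2$, then every estimator $\hat Q$ satisfies*

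$$\inf_{0\prec\Theta^\star\in V_G}\mathbb E\,e^{-d_B(\hat Q,\Theta^\star)}=0.$$

By Markov's inequality, for any $b,\delta>0$ some model has error greater than $b$ with probability at least $1-\delta$. By (3), the same holds for either direction of the Kullback–Leibler divergence.

*Proof.* Write $\rho=e^{-d_B}$. Choose coordinates $(z,y)\in\mathbb R^{m-1}\times\mathbb R$ on $F$, and $w$ on $F^\perp$. Using a linear right inverse of the restriction map, choose $\Theta_\beta\in V_G$ whose restriction to $F$ is $\|z\|^2+(y-\beta^Tz)^2$.

Consider $\Theta_\beta+\lambda\Theta_0$, and change variables to $w'=(\lambda\Theta_0|_{F^\perp})^{1/2}w$. This change does not depend on $\beta$. As $\lambda\to\infty$, the quadratic form converges to

$$\|z\|^2+(y-\beta^Tz)^2+\|w'\|^2,$$

uniformly for $\beta$ in compact sets. It is therefore eventually positive definite, and its Gaussian law converges in total variation to the law $P_\beta$ of this limit.

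Suppose an estimator has $\mathbb E\rho\ge c>0$ throughout the model. We have $|\rho(Q,P)-\rho(Q,P')|\le\sqrt{2\,\mathrm{TV}(P,P')}$, and the laws of the $n$ samples also converge in total variation. Hence, for each compact set, some estimator satisfies $\mathbb E_\beta\rho(\hat Q,P_\beta)\ge c/2$ for all $\beta$ in that set. We show that this is impossible.

Draw $\beta\sim N(0,A^2I)$. Since $n\le m-2$, we can choose a unit vector $v$, depending only on the observed $z_1,\dots,z_n$, that is orthogonal to all of them. Given the data and the component of $\beta$ orthogonal to $v$, the variable $\langle\beta,v\rangle$ is still $N(0,A^2)$. For $R\ge1$, define

$$\Omega=\{(z,y,w'):\ |y-\beta^Tz|\le R,\ |\langle z,v\rangle|\ge1/R\}.$$

Each fixed point lies in $\Omega$ with conditional probability at most $R^2/A$. Thus $\mathbb E\hat Q(\Omega)\le R^2/A$. Also, $P_\beta(\Omega^c)\le2/R$. The Cauchy–Schwarz inequality now gives

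$$\mathbb E\rho(\hat Q,P_\beta)\le\mathbb E\sqrt{\hat Q(\Omega)}+\sqrt{2/R}\le R/\sqrt A+\sqrt{2/R}.$$

Choose $R$ and then $A$ to make this less than $c/4$. A compact set of prior probability at least $1/2$ gives a contradiction. ∎

### 4.1 Graphs with $k$ edges

**Corollary 3.** *Let $k\le p(p-1)/2$ and $n\le\sqrt{2k}-2$. There is a graph with at most $k$ edges on which the conclusion of Theorem 3 holds.*

*Proof.* Take a clique on $m=\lfloor\sqrt{2k}\rfloor$ vertices and leave the other vertices isolated. Use $\Theta_0=0_m\oplus I_{p-m}$. ∎

The sample size conditions in Theorems 1 and 2 are therefore optimal up to an absolute constant.

### 4.2 Grid graphs

**Corollary 4.** *Let $G$ be the $\ell\times\ell$ grid, so that $p=\ell^2$.*

1. *For $n\ge3$, the estimate $\hat\Theta_G$ exists almost surely.*
2. *For $n\le\lfloor\ell/2\rfloor-2$, the conclusion of Theorem 3 holds.*
3. *For $n\ge C\ell$ and every $0\prec\Theta^\star\in V_G$, we have $\mathrm{KL}(\Theta^\star\|\hat\Theta_G)\le Cp/n$ with probability at least $9/10$.*

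*Proof.* Every nonempty subgraph of a grid has a vertex of degree at most two, and $G$ has fewer than $2p$ edges. Parts 1 and 3 follow from Lemma 1 and Theorem 1.

The restriction condition in Theorem 3 is the Strong Arnold Property. Let $\nu(G)$ be the largest $m$ for which it holds with a matrix $\Theta_0\succeq0$ in $V_G$ that is nonzero on every edge. Colin de Verdière [20] proved that $\nu(G')\le\nu(G)$ whenever $G'$ is a connected minor of a connected graph $G$. We verify his triangular grid example.

Take variables $x_{t,j}$ for $0\le t<m$ and $1\le j\le m-t$. Let $T_m$ be the graph of the quadratic form

$$\sum_{t=0}^{m-2}\ \sum_{j=1}^{m-t-1}(x_{t+1,j}-x_{t,j+1}+x_{t,j})^2.$$

Its kernel is parametrized by $z_j=x_{0,j}$. On the kernel, $x_{t,j}$ is the $t$-th finite difference of $z$ at $j$. Its square contains $z_jz_{j+t}$ with a nonzero coefficient, and otherwise contains only monomials $z_az_b$ with $|a-b|<t$. These squares therefore span all quadratic forms in $z$. Hence $\nu(T_m)\ge m$.

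Represent the vertex $(t,j)$ by the adjacent grid vertices $(t,2j+t-1)$ and $(t,2j+t)$. Contracting these disjoint pairs exhibits $T_m$ as a minor of the $2m\times2m$ grid. Thus $\nu(G)\ge\lfloor\ell/2\rfloor$, and Theorem 3 gives part 2. ∎

The condition numbers in these lower bounds tend to infinity. There is no conflict with guarantees for well-conditioned grids, such as those of [3, 4].

## 5 Conclusion and discussions

We have shown that order $\sqrt k$ samples are necessary and sufficient for an error bound that is uniform over Gaussian models with $k$ edges. The constrained likelihood attains this threshold without regularization. Bounded degree, planarity and prior knowledge of the graph do not lower its worst-case order.

Three questions remain open. First, our guarantee for (1) is statistical, and we give no polynomial-time method that finds a matrix with sufficiently small loss. Second, for an unknown graph we control only the Bhattacharyya distance. We do not know whether (1) has a comparable Kullback–Leibler bound at the same sample size. Third, the threshold of an individual graph lies between $\nu(G)-1$ and $C\sqrt k$. It would be interesting to know whether $\nu(G)$ determines it up to logarithmic factors.

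## 6 Appendix

### 6.1 Proof of Lemma 3

Let $(B_a)$ be an orthonormal basis of $U$, and write $M=M(U)$. The variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}\operatorname{tr}(Z^TB_aZ)\le2\sigma^4\|I_n\otimes B_a\|_F^2=2n\sigma^4.$$

Summing over $a$ proves the Frobenius bound.

For the operator norm, let $Z'$ be an independent copy of $Z$. Jensen's inequality gives $\mathbb E\|R\|\le\mathbb E\|P_U(ZZ^T-Z'Z'^T)\|$. The matrices $(Z\pm Z')/\sqrt2$ are again independent copies of $Z$. Since $P_U$ annihilates antisymmetric matrices, the last expectation equals $2\mathbb E\|P_U(ZZ'^T)\|$.

Pad both factors with zero columns until they have $n$ columns. Then add independent Gaussian matrices to raise their covariances to $\sigma^2\mathrm{Id}$. By Jensen's inequality,

$$\mathbb E\|R\|\le2\sigma^2\mathbb E\|Y\|,\qquad Y=\sum_a\langle B_a\Xi,\Xi'\rangle B_a,\tag{14}$$

where $\Xi,\Xi'$ are independent standard Gaussian $p\times n$ matrices.

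For a centered Gaussian matrix $A$ whose two dimensions are at most $d\ge2$, define

$$s(A)^2=\max\{\|\mathbb EAA^T\|,\|\mathbb EA^TA\|\},\qquad v(A)^2=\sup_{\|T\|_F=1}\mathbb E\langle T,A\rangle^2.$$

Bandeira, Boedihardjo and van Handel [16] proved that

$$\mathbb E\|A\|\le2s(A)+C\sqrt{s(A)v(A)}\,(\log d)^{3/4}.$$

All matrices below have dimensions at most $n^5$. With $b=(\log n)^{3/2}$, we may therefore use

$$\mathbb E\|A\|\le C\,(s(A)+b\,v(A)).\tag{15}$$

If $A$ is a linear image of a standard Gaussian vector, then $v(A)$ is the norm of that linear map, with the Frobenius norm on its range.

Let $J_1$ have the vectorized matrices $B_a\Xi$ as its rows. Let $J_2$ be the horizontal concatenation of the matrices

$$Y_{jt}=\sum_a(B_a\Xi)_{jt}B_a,\qquad 1\le j\le p,\quad1\le t\le n.$$

Conditionally on $\Xi$, we have $Y=\sum_{j,t}\Xi'_{jt}Y_{jt}$, with $v(Y)=\|J_1\|$ and $s(Y)=\|J_2\|$. Thus (15) gives

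$$\mathbb E\|Y\|\le C\left(\mathbb E\|J_2\|+b\,\mathbb E\|J_1\|\right).\tag{16}$$

Both $J_1$ and $J_2$ are linear in $\Xi$, and

$$\|J_1\|_F^2=\|J_2\|_F^2=\operatorname{tr}(\Xi^TM\Xi)\le\tau\|\Xi\|_F^2.$$

Hence $v(J_1),v(J_2)\le\sqrt\tau$. Put $T=\sum_aB_a\otimes B_a$. Up to the ordering of indices, direct calculation gives

$$\mathbb EJ_1J_1^T=nI,\quad \mathbb EJ_1^TJ_1=I_n\otimes M,\quad \mathbb EJ_2J_2^T=nM,\quad \mathbb EJ_2^TJ_2=I_n\otimes T^2.$$

The inequalities $\pm2B_a\otimes B_a\preceq B_a^2\otimes I+I\otimes B_a^2$ imply $\|T\|\le\tau$. Since $\tau\le n$, we obtain $s(J_1)\le\sqrt n$ and $s(J_2)\le\sqrt{n\tau}$. Applying (15) to both matrices and substituting in (16) yields

$$\mathbb E\|Y\|\le C\left(\sqrt{n\tau}+b^2\sqrt n\right).$$

Together with (14), this proves the lemma. ∎
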